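# A Short Proof of the Minimax Rates for Density Estimation in Mixed Smooth Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed smoothness allows a high-dimensional density to be estimated at a nearly one-dimensional rate. Ding, Zou, Wang, Shahrampour and Tuo (2020) quantify this for hyperbolic cross estimators under mixed Sobolev and Hölder integral probability metrics. We give a short, elementary proof of their upper and lower bounds. The upper bound reduces to an integration by parts on an interval and a few geometric series. The lower bounds follow by flipping one sign at a time. The argument treats all three smoothing policies together, allows fractional and non-periodic Hölder discriminators, and improves the logarithmic factors. The upper bound as printed is false in three families of cases. We prove it in every other case, and give counterexamples and corrected statements for those three.

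## 1 Introduction

The difficulty of learning a distribution depends on the smoothness of its density and on the loss. A common loss in generative modelling is the *integral probability metric* (IPM)

$$
d_{F_d}(p,p')=\sup_{f\in F_d}\int f\,(p-p'),
$$

where $F_d$ is a class of discriminators. Ding et al. (2020) consider densities on $[0,1]^D$ in a mixed smooth Sobolev ball $\mathcal H^\alpha_{mix}(L_\alpha)$. Their discriminator class is either $\mathcal H^\beta_{mix}(L_\beta)$, for which we set $\nu=\beta$, or the Hölder ball $\mathcal W^\beta_\infty(L_\beta)$, for which we set $\nu=\beta/D$. Their main theorem asserts that the adaptive hyperbolic cross estimator (AHCE) $\tilde p_n$ satisfies

$$
\sup_{p\in\mathcal H^\alpha_{mix}(L_\alpha)}\mathbb E\,d_{F_d}(p,\tilde p_n)\lesssim n^{-\eta}(\log n)^\kappa+n^{-1/2},
\qquad
\eta=\frac{\alpha+\nu}{2\alpha+1},\quad \kappa=D\,\frac{\alpha+\nu+1}{2\alpha+1}. \tag{1}
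$$

A companion theorem gives lower bounds.

Their proof of (1) is written for one of three smoothing policies. It uses two lemmas on binomial sums, the Littlewood–Paley theorem and a Sobolev norm equivalence. It also embeds $\mathcal W^\beta_\infty$ in the periodic Sobolev space of order $\beta$. That embedding fails for fractional $\beta$, and it fails for $f(x)=x_1$ once $\beta\ge1/2$. Their lower bounds use Fano's lemma, the Varshamov–Gilbert bound and two B-spline characterizations of function spaces. We use none of these tools.

The closest other work is Singh et al. (2018), who treat truncated series estimators when both classes are ellipsoids in a common basis. Our calculation for mixed Sobolev discriminators is the same classical bias–variance calculation, and we claim no novelty for it. Their treatment of Hölder discriminators also goes through a Sobolev embedding.

We instead split a Hölder function into piecewise polynomials, in the manner of Birman and Solomjak (1967). Kloeckner (2018) uses such a decomposition for empirical measures, with piecewise constants or wavelets. Our observation is that the overlap between piecewise polynomials and a block of the hyperbolic cross is a product over the coordinates. The sum over the cross is therefore the $D$-th power of a one-dimensional geometric series. The overlap bound itself is an inverse inequality of a kind familiar from finite elements.

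Our lower bounds use the hypercube method of Assouad (1983) with standard perturbations; see Tsybakov (2009). Rates under mixed smoothness in regression appear in Lin (2000). That logarithms can disappear when the error norm is isotropic is known for sparse grids (Bungartz and Griebel, 2004).

**Table 1.** Upper bounds on the risk. For $\nu<1/2$, the last two rows use the optimal cutoff.

| Reference | Discriminator class | $\nu<1/2$ | $\nu=1/2$ | $\nu>1/2$ |
|---|---|---|---|---|
| Ding et al., as stated | either | $n^{-\eta}(\log n)^{\kappa}$ | $n^{-1/2}(\log n)^\kappa$ | $n^{-1/2}$ |
| This work | mixed Sobolev | $n^{-\eta}(\log n)^{(D-1)\eta}$ | $n^{-1/2}(\log n)^{D/2}$ | $n^{-1/2}$ |
| This work | Hölder, $\beta>0$ | $n^{-\eta}$ | $n^{-1/2}\log n$ | $n^{-1/2}$ |

This paper contributes the following.

- We prove the bounds in Table 1 with a single auxiliary lemma, for Fourier and wavelet bases at once.
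- We derive both lower bounds of Ding et al. from one short lemma. For $0<\nu<1/2$, our upper bounds match them up to constants.
- We determine exactly when (1) holds as printed. Two of the exceptions are repaired by retuning the estimator. In the third, no estimator satisfies (1).

Sections 2 and 3 define the spaces and estimators, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

**Notation.** Let $\Omega=[0,1]^D$ and $\mathbb N=\{0,1,\dots\}$. The symbol $\|\cdot\|$ denotes the $L^2$ norm or the associated operator norm, and $F(L)$ is the ball of radius $L$ in a space $F$. For $k\in\mathbb N^D$, put $|k|=k_1+\dots+k_D$ and $w_k=2^{|k|}$. Constants in $\lesssim$ and $\asymp$ may depend on $D,\alpha,\beta$, the radii, the basis and fixed auxiliary exponents, but not on $n$ or $p$. The sample size $n$ is assumed large.

**Hölder spaces.** For $\beta>0$, let $q=\lceil\beta\rceil-1$. The norm of $\mathcal W^\beta_\infty$ is the largest supremum on $\Omega$ of a derivative of order at most $q$, plus the largest $(\beta-q)$-Hölder constant of a derivative of order $q$. No periodicity is assumed. We set $\mathcal W^0_\infty=L^\infty$. Using $C^\beta$ for integer $\beta$ changes none of the results.

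**Mixed smooth Sobolev spaces.** We use two orthonormal bases $\{\phi_s\}$ of $L^2[0,1]$, each divided into blocks $\rho(k)$, $k\in\mathbb N$. Block $0$ contains only the constant function. For $k\ge1$:

- the *Fourier* block consists of $e^{2\pi\mathrm isx}$ with $2^{k-1}\le|s|<2^k$;
- the *wavelet* block consists of the $2^{k-1}$ periodized wavelets of level $k-1$, generated by a bounded, compactly supported mother wavelet.

On $\Omega$ we take tensor products, with $\rho(k)=\rho(k_1)\times\dots\times\rho(k_D)$. Let $\Delta_k$ be the orthogonal projection onto the span of block $k$.

**Definition 1.** For $r\ge0$, let $\ \|f\|^2_{\mathcal H^r_{mix}}=\sum_k w_k^{2r}\|\Delta_kf\|^2$.

As in the definition of Ding et al., the wavelets are taken regular enough that the two bases give equivalent norms, so we may compute in either. In both, a density satisfies $\|p\|^2_{\mathcal H^\alpha_{mix}}=1+\|p-1\|^2_{\mathcal H^\alpha_{mix}}$. Lower bounds therefore require $L_\alpha>1$.

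The upper bound uses two properties of the basis.

- **(P1)** $\sum_{s\in\rho(k)}|\phi_s(x)|^2\lesssim w_k$ for every $x$.
- **(P2)** In one dimension, every $u$ in the span of a block $k\ge1$ has a primitive $U$ with $\|U\|\lesssim2^{-k}\|u\|$.

Both are immediate for exponentials. The wavelets of block $k$ have size $O(2^{k/2})$ and are supported on arcs of length $O(2^{-k})$ with bounded overlap, which gives (P1). Each has mean zero, so it has a primitive supported on the same arc, of norm $O(2^{-k})$. Bounded overlap then gives (P2).

## 3 Adaptive Hyperbolic Cross Estimators

Given independent observations $X_1,\dots,X_n$ with density $p$, the AHCE is

$$
\tilde p_n=\sum_k\sum_{s\in\rho(k)}b_s\Big(\frac1n\sum_{i=1}^n\overline{\phi_s(X_i)}\Big)\phi_s .
$$

When the series is infinite, $\int f\tilde p_n$ is summed block by block. Ding et al. propose three smoothing policies, the first two for $\nu>0$. For $s\in\rho(k)$ they are:

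1. Fourier basis, $b_s=\mathbf 1\{w_k\le T\}$ with $T\asymp n^{1/(2\alpha+1)}(\log n)^\kappa$.
2. Wavelet basis, $b_s=\mathbf 1\{w_k\le T\}$ with $T\asymp n^{1/(2\alpha)}(\log n)^{D(\alpha+\nu+1/2)/(2\alpha)}$.
3. Fourier basis, $b_s=(1+c_sw_k^{2\alpha}/n)^{-1}$ with $c_s=\operatorname{Var}\phi_s(X_1)$.

We also consider *retuned* policies. Policies 1′ and 2′ truncate at $T\asymp n^{1/(2\alpha+1)}$. Policy 3′ replaces the exponent $2\alpha$ in Policy 3 by $2\alpha+1$. One definition covers all six.

**Definition 2.** A policy has *cutoff* $T\ge2$ and *order* $a>0$ if $0\le b_s\le1$ and

$$
1-b_s\lesssim(w_k/T)^t,\qquad b_s\lesssim(T/w_k)^t\qquad(s\in\rho(k)) \tag{2}
$$

for $t=a$, and hence for every $t\in[0,a]$.

Truncation has every order. Policies 3 and 3′ have orders $a=2\alpha$ and $a=2\alpha+1$ respectively, with cutoff $n^{1/a}$. To see this, note that $c_s=1-|\langle p,\phi_s\rangle|^2$ lies between $1-L_\alpha^2w_k^{-2\alpha}$ and $1$. Thus $c_s\ge1/2$ unless $w_k\lesssim1$, and in that case the second inequality in (2) is trivial.

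**Remark 1.** Ding et al. print $|s|$ in their weights and cutoffs where their proofs use $|k|$. We follow their proofs. Their Definition 1 also prints $r-1/2$ in the wavelet weight. For orthonormal wavelets, the equivalence stated there requires $r$, as in their last appendix.

## 4 Minimax Rate under IPM

For an estimator $p_n$, write $\mathcal R(p_n)=\sup_p\mathbb E\,d_{F_d}(p,p_n)$, where $p$ ranges over the densities in $\mathcal H^\alpha_{mix}(L_\alpha)$. Put $\gamma=0$ for Hölder discriminators with $\beta>0$, and $\gamma=D-1$ otherwise.

**Theorem 1.** *Let $\alpha>0$ and $\beta\ge0$.*

*(a) If $\nu<1/2$, every policy with cutoff $T$ and order $a\ge\alpha+1/2$ satisfies*

$$
\mathcal R(\tilde p_n)\lesssim T^{-\nu}\Big(T^{-\alpha}+\sqrt{T(\log T)^\gamma/n}\Big).
$$

*(b) If $\nu\ge1/2$, each of Policies 1–3 satisfies*

$$
\mathcal R(\tilde p_n)\lesssim n^{-1/2}\times
\begin{cases}
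1,&\nu>1/2,\\
(\log n)^{D/2},&\nu=1/2,\ F_d=\mathcal H^\beta_{mix}(L_\beta),\\
\log n,&\nu=1/2,\ F_d=\mathcal W^\beta_\infty(L_\beta).
\end{cases}
$$

Substituting the cutoffs gives the main theorem of Ding et al.

**Corollary 1.** *For every $\alpha>0$, Policies 1–3 satisfy (1) outside the following cases:*

- **(E1)** *$\nu<1/2$, with Policy 2 or 3;*
- **(E2)** *$\nu<1/2$, with Policy 1, mixed Sobolev discriminators and $(1+2\nu)\kappa<D-1$;*
- **(E3)** *Hölder discriminators, with $D=1$, $\beta=1/2$ and $\alpha>1/2$.*

*Whenever $0\le\nu<1/2$, each of the retuned Policies 1′–3′ satisfies (1).*

The next theorem is their lower bound, with the same ranges of $\alpha$.

**Theorem 2.** *Let $L_\alpha>1$ and $\beta\ge0$. Then*

$$
\inf_{p_n}\mathcal R(p_n)\gtrsim n^{-1/2}+
\begin{cases}
n^{-\eta}(\log n)^{(D-1)\eta},&F_d=\mathcal H^\beta_{mix}(L_\beta),\ \alpha>1/2,\\
n^{-\eta},&F_d=\mathcal W^\beta_\infty(L_\beta),\ \alpha>0.
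\end{cases}
$$

With $T\asymp(n/(\log n)^\gamma)^{1/(2\alpha+1)}$, Theorem 1(a) gives the rate $n^{-\eta}(\log n)^{\gamma\eta}$. Hence both bounds in Theorem 2 are sharp for $0<\nu<1/2$.

Finally, none of the exceptions in Corollary 1 can be removed. This fact is not used in the other proofs.

**Theorem 3.** *Let $L_\alpha>1$. The bound (1) is false in each of the cases (E1)–(E3). In case (E3), every estimator has $\mathcal R(p_n)\gtrsim n^{-1/2}\log n$, so Theorem 1(b) is optimal there.*

**Remark 2.** In (E1) and (E2), the printed policy keeps too many coefficients, and (1) fails already for the uniform density. An instance of (E2) is $D=10$, $\alpha=1$, $\beta=1/10$.

## 5 Conclusions

The upper bounds for hyperbolic cross estimators depend only on (P1), (P2) and the two inequalities in (2). The lower bounds need only an orthonormal family of admissible perturbations. These arguments recover every true case of the upper and lower bounds of Ding et al., and they close the logarithmic gap for $0<\nu<1/2$. We have not revisited their applications to generative networks and testing.

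# Appendix

## A Proof of Theorem 1

The error in block $k$ is $Z_k-R_k$, where

$$
R_k=\sum_{s\in\rho(k)}(1-b_s)\langle p,\phi_s\rangle\phi_s,\qquad
Z_k=\frac1n\sum_{i=1}^n\big(K_k(X_i)-\mathbb EK_k(X_i)\big),
$$

and $K_k(x)=\sum_{s\in\rho(k)}b_s\overline{\phi_s(x)}\,\phi_s$ is an element of $L^2(\Omega)$. By (2) and (P1), for $0\le t\le a$,

$$
\|R_k\|\lesssim(w_k/T)^t\|\Delta_kp\|\lesssim (w_k/T)^t\,w_k^{-\alpha},\qquad
\|K_k(x)\|\lesssim(T/w_k)^t\,w_k^{1/2}. \tag{A.1}
$$

By independence, every bounded operator $Q$ satisfies

$$
\mathbb E\|QZ_k\|^2\le\frac1n\int\|QK_k(x)\|^2p(x)\,dx. \tag{A.2}
$$

The only counting fact we need is that at most $(m+1)^{D-1}$ indices $k$ have $|k|=m$.

For part (b), we note that Policies 1–3 all have $\log T\asymp\log n$ and

$$
\sum_kw_k^{-1/2}\|R_k\|\lesssim n^{-1/2}. \tag{A.3}
$$

For Policies 2 and 3, this holds because (A.1) with $t=\alpha$ gives $\|R_k\|\lesssim T^{-\alpha}\lesssim n^{-1/2}$. For Policy 1, Cauchy–Schwarz bounds the square of the sum by

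$$
L_\alpha^2\sum_{w_k>T}w_k^{-2\alpha-1}\lesssim T^{-2\alpha-1}(\log T)^{D-1}\lesssim n^{-1}.
$$

### A.1 Mixed Smooth Sobolev Discriminator Class

Cauchy–Schwarz, (A.1) and (A.2) give

$$
\mathbb E\,d_{F_d}(p,\tilde p_n)^2\lesssim\sum_kw_k^{-2\nu}\|R_k\|^2+\frac1n\sum_{m\ge0}(m+1)^{D-1}2^{(1-2\nu)m}\min(1,T2^{-m})^{2a}.
$$

In case (a), take $t=\alpha+\nu$ in the first inequality of (A.1). The first sum is then $\lesssim T^{-2\alpha-2\nu}\|p\|^2_{\mathcal H^\alpha_{mix}}$. Since $a>1/2$, the terms of the second sum decay geometrically on both sides of $2^m\asymp T$. That sum is therefore $O(T^{1-2\nu}(\log T)^{D-1})$.

In case (b), the first sum is $O(1/n)$ by (A.3). The second is $O((\log T)^D)$ if $\nu=1/2$, and $O(1)$ if $\nu>1/2$.

Taking square roots proves the theorem for this class. It also settles the Hölder class with $\beta=0$, because $\|f\|\le\|f\|_\infty$.

### A.2 Hölder Discriminator Class

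Let $\beta>0$. Divide $\Omega$ into $M_j=2^{jD}$ cubes of side $2^{-j}$. Let $Q_j$ be the orthogonal projection onto the functions that are, on each cube, polynomials of degree at most $q$ in each variable. Its rank is $O(M_j)$. Put $\theta_{jk}=\|Q_j\Delta_k\|$.

**Lemma A.1.** *We have $\theta_{jk}^2\lesssim\prod_{i=1}^D\min(1,2^{j-k_i})$. Consequently,*

$$
\theta_{jk}^2\lesssim M_j/w_k,\qquad\text{and}\qquad\sum_kw_k^r\,\theta_{jk}\lesssim M_j^r\quad\text{for each fixed }0<r<1/2.
$$

*Proof.* The operator $Q_j\Delta_k$ is a tensor product, so its norm is the product of the one-dimensional norms. These are at most $1$, so it suffices to treat $D=1$ and $k>j$.

Take $u$ and $U$ as in (P2), and a dyadic interval $I$ of length $2^{-j}$. By rescaling, a polynomial $g$ of degree at most $q$ with $\|g\|_{L^2(I)}=1$ satisfies $\sup_I|g|+\int_I|g'|\lesssim2^{j/2}$. Integration by parts gives $|\int_Iug|\lesssim2^{j/2}\sup_I|U|$. Hence

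$$
\|Q_ju\|^2_{L^2(I)}\lesssim2^j\sup_I|U|^2\le2^j\Big(2^j\int_I|U|^2+2\int_I|Uu|\Big).
$$

Summing over $I$ gives $\|Q_ju\|^2\lesssim4^j\|U\|^2+2^j\|U\|\|u\|\lesssim2^{j-k}\|u\|^2$. This proves the product bound.

The first consequence is immediate. For the second, the sum factorizes:

$$
\sum_kw_k^r\,\theta_{jk}\lesssim\Big(\sum_{m\ge0}2^{rm}\min(1,2^{(j-m)/2})\Big)^D\lesssim2^{rjD}.\qquad\square
$$

For $f\in F_d$, Taylor's formula on each cube gives $\|f-Q_jf\|\lesssim2^{-j\beta}=M_j^{-\nu}$. Write $f=\sum_{j\ge0}(Q_j-Q_{j-1})f$ with $Q_{-1}=0$. The $j$-th term lies in the range of $Q_j$ and has norm $O(M_j^{-\nu})$. Therefore

$$
\mathbb E\,d_{F_d}(p,\tilde p_n)\lesssim\sum_{j\ge0}M_j^{-\nu}E_j,\qquad
E_j=\sum_k\big(\|Q_jR_k\|+\mathbb E\|Q_jZ_k\|\big). \tag{A.4}
$$

**Part (a).** Put $\delta=T^{-\alpha}+\sqrt{T/n}$ and fix $0<r<1/2$. Apply (A.1) with $t=\alpha+r$ for $R_k$ and with $t=1/2-r$ for $K_k$. Together with (A.2), this gives

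$$
\|R_k\|+\mathbb E\|Z_k\|\lesssim\delta\,(w_k/T)^r.
$$

Lemma A.1 now yields $E_j\lesssim\delta\,(M_j/T)^r$. Use one value $r>\nu$ when $M_j\le T$, and one value $r<\nu$ when $M_j>T$. Then (A.4) splits into two geometric series, each $O(\delta T^{-\nu})$. This proves (a).

**Part (b).** We claim that $E_j\lesssim\sqrt{M_j/n}$. For the terms $R_k$, this follows from $\theta_{jk}^2\lesssim M_j/w_k$ and (A.3).

For the terms $Z_k$, let $G(x)=\|Q_jK_k(x)\|^2$. By (A.1), $\sup G\lesssim\theta_{jk}^2w_k$. The squared Hilbert–Schmidt norm of $Q_j\Delta_k$ is at most its rank times $\theta_{jk}^2$, so

$$
\int G=\sum_{s\in\rho(k)}b_s^2\|Q_j\phi_s\|^2\lesssim\theta_{jk}^2M_j.
$$

Since $\|p\|\le L_\alpha$,

$$
\int Gp\le\|p\|\Big(\sup G\int G\Big)^{1/2}\lesssim\theta_{jk}^2(w_kM_j)^{1/2}.
$$

By (A.2), $\mathbb E\|Q_jZ_k\|\lesssim n^{-1/2}\theta_{jk}(w_kM_j)^{1/4}$. Lemma A.1 with $r=1/4$ proves the claim.

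If $\nu>1/2$, the claim shows that (A.4) is $O(n^{-1/2})$. If $\nu=1/2$, put $t=\min(\alpha,1/4)$. Then (A.1) and (A.2) give $\|R_k\|+\mathbb E\|Z_k\|\lesssim T^tw_k^{1/2-t}$, so Lemma A.1 also gives $E_j\lesssim T^tM_j^{1/2-t}$. Thus (A.4) is at most a constant times

$$
\sum_{j\ge0}\min\big(n^{-1/2},(T/M_j)^t\big)\lesssim n^{-1/2}\log n.\qquad\square
$$

### A.3 Proof of Corollary 1

Let $\nu<1/2$. For $T\asymp n^{1/(2\alpha+1)}(\log n)^h$, Theorem 1(a) gives $n^{-\eta}(\log n)^{h(1/2-\nu)+\gamma/2}$ whenever $h\ge0$. The retuned policies have $h=0$, and $\gamma/2<D/2<\kappa$. Policy 1 has $h=\kappa$, and its logarithmic exponent is at most $\kappa$ exactly when $\gamma\le(1+2\nu)\kappa$. This holds outside (E2).

For $\nu>1/2$, (1) is immediate from Theorem 1(b). For $\nu=1/2$, we have $\kappa=D/2+D/(2\alpha+1)$. This always exceeds $D/2$, and it is at least $1$ unless $D=1$ and $\alpha>1/2$. $\square$

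## B Proof of Theorem 2

Put $\varepsilon=1/(4\sqrt n)$. We use the following form of Assouad's argument.

**Lemma B.1.** *Let $g_1,\dots,g_M$ be real orthonormal functions with mean zero, and let $\lambda_1,\dots,\lambda_M\ge0$. For $\sigma\in\{\pm1\}^M$, write $g_\sigma=\sum_i\sigma_ig_i$. Suppose that for every $\sigma$,*

$$
\varepsilon\|g_\sigma\|_\infty\le\tfrac12,\qquad
\varepsilon^2\|g_\sigma\|^2_{\mathcal H^\alpha_{mix}}\le L_\alpha^2-1,\qquad
\sum_i\sigma_i\lambda_ig_i\in F_d.
$$

*Then every estimator satisfies $\mathcal R(p_n)\ge\frac\varepsilon2\sum_i\lambda_i$.*

*Proof.* Each $p_\sigma=1+\varepsilon g_\sigma$ is a density in the class, and $p_\sigma\ge1/2$. Put $y_i=\int g_ip_n$. Choosing the best signs in the discriminator gives

$$
d_{F_d}(p_\sigma,p_n)\ge\sum_i\lambda_i|y_i-\varepsilon\sigma_i|.
$$

Let $p$ and $p'$ correspond to sign vectors that differ only at $i$. Then $\int(p-p')^2/p\le8\varepsilon^2=1/(2n)$. By Cauchy–Schwarz,

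$$
\Big(\int|p^{\otimes n}-p'^{\otimes n}|\Big)^2\le\Big(\int\frac{p'^2}{p}\Big)^n-1\le e^{1/2}-1<1.
$$

Hence $\int\min(p^{\otimes n},p'^{\otimes n})\ge1/2$. Since $|y_i-\varepsilon|+|y_i+\varepsilon|\ge2\varepsilon$, the expected errors in coordinate $i$ under $p$ and $p'$ sum to at least $\varepsilon$. Averaging over $\sigma$ and summing over $i$ proves the lemma. $\square$

The single function $g_1=\sqrt2\cos(2\pi x_1)$, with $\lambda_1\asymp1$, gives the term $n^{-1/2}$ for both classes.

### B.1 Mixed Smooth Sobolev Discriminator Class

Take the real trigonometric basis of the blocks with $|k|=l$, where $l\ge1$. Then $M\asymp2^ll^{D-1}$ and $\|g_\sigma\|_{\mathcal H^r_{mix}}=2^{rl}\sqrt M$. We may therefore take $\lambda_i=L_\beta2^{-\beta l}/\sqrt M$.

Choose the largest $l$ with $\varepsilon^24^{\alpha l}M\le L_\alpha^2-1$. Then

$$
\varepsilon\sqrt M\asymp2^{-\alpha l},\qquad2^l\asymp\big(n/(\log n)^{D-1}\big)^{1/(2\alpha+1)}.
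$$

Because $\alpha>1/2$, we have $\varepsilon\|g_\sigma\|_\infty\le\sqrt2\,\varepsilon M\asymp2^{-\alpha l}\sqrt M\to0$. Lemma B.1 gives

$$
\mathcal R(p_n)\gtrsim2^{-(\alpha+\beta)l}\asymp n^{-\eta}(\log n)^{(D-1)\eta}.
$$

### B.2 Hölder Discriminator Class

Fix a real $\psi\in C_c^\infty(0,1)$ with mean zero and $\|\psi\|=1$. Take the $M=m^D$ bumps

$$
g_z(x)=\prod_{i=1}^D\sqrt m\,\psi(mx_i-z_i),\qquad z\in\{0,\dots,m-1\}^D.
$$

Their supports are disjoint, so $\|\partial^\mu g_\sigma\|_\infty\lesssim\sqrt M\,m^{|\mu|}$ for each fixed multi-index $\mu$. The inequality $\min(1,x)\le x^t$ for $0\le t\le1$ then gives $\|g_\sigma\|_{\mathcal W^\beta_\infty}\lesssim\sqrt M\,m^\beta$. We may therefore take $\lambda_z\asymp M^{-1/2-\nu}$.

For an integer $N\ge\alpha$, Parseval's identity gives

$$
\|g_\sigma\|^2_{\mathcal H^N_{mix}}\lesssim\sum_{\mu\in\{0,N\}^D}\|\partial^\mu g_\sigma\|^2\lesssim M^{1+2N}.
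$$

Since $(w_k/M)^{2\alpha}\le1+(w_k/M)^{2N}$, it follows that $\|g_\sigma\|^2_{\mathcal H^\alpha_{mix}}\lesssim M^{1+2\alpha}$.

Take $m=\lfloor c\,n^{1/(D(2\alpha+1))}\rfloor$ with $c>0$ small. The Sobolev condition of Lemma B.1 then holds, and $\varepsilon\|g_\sigma\|_\infty\lesssim\sqrt{M/n}\to0$. Hence $\mathcal R(p_n)\gtrsim n^{-1/2}M^{1/2-\nu}\asymp n^{-\eta}$. $\square$

## C Proof of Theorem 3

### C.1 Cases (E1) and (E2)

Let $p\equiv1$, and define $B$ by $B\phi_s=b_s\phi_s$. For a real function $g$ with mean zero,

$$
Y:=\sqrt n\int g\,(\tilde p_n-p)=n^{-1/2}\sum_{i=1}^n(Bg)(X_i).
$$

Suppose that

$$
\|Bg\|\asymp1,\qquad\|Bg\|_\infty^2\lesssim n. \tag{C.1}
$$

Then $\mathbb EY^2\asymp1$ and $\mathbb EY^4\le3\|Bg\|^4+\|Bg\|_\infty^2\|Bg\|^2/n\lesssim1$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\gtrsim1$. Consequently, if each $g_i$ satisfies (C.1) and every $\sum_i\pm\lambda_ig_i$ belongs to $F_d$, then

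$$
\mathcal R(\tilde p_n)\gtrsim n^{-1/2}\sum_i\lambda_i. \tag{C.2}
$$

In case (E2), use the functions and weights of Section B.1 with $l=\lfloor\log_2T\rfloor$. Here $Bg_i=g_i$, so (C.2) gives the lower bound $n^{-\eta}(\log n)^{\kappa(1/2-\nu)+(D-1)/2}$. Its logarithmic exponent exceeds $\kappa$.

In case (E1), fix $\tau$ with $1/(2\alpha+1)<\tau<\min(1,1/(2\alpha))$. Then $n^\tau=o(T)$. We verify (C.1) for each discriminator class.

*Mixed Sobolev class.* Use the functions and weights of Section B.1 with $2^l\asymp n^\tau$. For Policy 2, replace the trigonometric functions by the wavelets with $|k|=l$. Then $Bg_i=bg_i$ with $b\to1$, and $\|g_i\|_\infty^2\lesssim2^l\lesssim n$.

*Hölder class.* Use the bumps and weights of Section B.2 with $M\asymp n^\tau$. Integration by parts and (P2), applied to each factor, give $\|\Delta_kg_z\|\lesssim\prod_i\min(1,m2^{-k_i})$. Hence $\sum_kw_k^t\|\Delta_kg_z\|\lesssim M^t$ for $0<t<1$. With $t=1/2$, (P1) gives $\|Bg_z\|_\infty^2\lesssim M\lesssim n$. With $t=\min(\alpha,1/4)$, (2) gives $\|g_z-Bg_z\|\lesssim(M/T)^t\to0$.

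For both classes, (C.2) yields $\mathcal R(\tilde p_n)\gtrsim n^{-1/2+\tau(1/2-\nu)}$. This exceeds the right side of (1) by a power of $n$.

### C.2 Case (E3)

Here each of about $\log n$ scales contributes $n^{-1/2}$, as in the example of Kloeckner (2018, Proposition 2.6) for empirical measures.

Fix an integer $N\ge\alpha$. There is an orthonormal wavelet basis with a compactly supported mother wavelet of class $C^N$ (Daubechies, 1988). Let the $g_i$ be its periodized elements in blocks $1,\dots,l$, where $2^l\asymp n^{1/(2N+2)}$.

For $0\le\mu\le N$, a signed sum over block $k$ has $\mu$-th derivative $O(2^{k(\mu+1/2)})$. Thus $\varepsilon\|g_\sigma\|_{C^N}\to0$ uniformly in $\sigma$, which gives the first two conditions of Lemma B.1.

Set $\lambda_i=c2^{-k}$ on block $k$. Every $f=\sum_i\pm\lambda_ig_i$ satisfies $\|f\|_\infty\lesssim c$ and

$$
|f(x)-f(y)|\lesssim c\sum_{k\ge1}\min\big(2^{-k/2},\,2^{k/2}|x-y|\big)\lesssim c\,|x-y|^{1/2}.
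$$

So $f\in F_d$ when $c$ is small. Since $\sum_i\lambda_i=cl/2$, Lemma B.1 gives $\mathcal R(p_n)\gtrsim n^{-1/2}\log n$ for every estimator. In case (E3), $\eta=1/2$ and $\kappa=1/2+1/(2\alpha+1)<1$, so (1) fails. $\square$
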